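# The Evidence Against Calibration in a Single Probability Forecast Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster issues $n$ successive probability forecasts for one observation. Wilkinson and Ferro showed that the calibration of such a sequence can be tested without further assumptions. We ask how small a significance level any test can reach, at a given power, when the forecaster is miscalibrated. We answer this for forecasters who treat the observation as the endpoint of a random walk with step law $P$. When the true steps are stationary and ergodic, with finite relative entropy rate, we find the exact error exponent. When they are independent with law $Q$, and $P$ is log-concave, there are three regimes. If the moment generating function of $Q$ exceeds that of $P$ somewhere, the best level is exponentially small. Otherwise it has exact order $n^{-\gamma}$, where $\gamma=\frac12(1-\sigma_Q^2/\sigma_P^2)$. In particular, if the variances then agree, no test is consistent. One non-randomised test, which depends on neither $P$ nor $Q$, attains all of these rates. Tests based on synthetic PIT values do not.

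## 1. Introduction

A *fixed-event* sequence of probability forecasts consists of random probability measures $\mu_1,\ldots,\mu_n$, all predicting the same observation $Y$. It is *auto-calibrated* if each $\mu_i$ is the conditional law of $Y$ given $\mu_1,\ldots,\mu_i$. In [19], Wilkinson and Ferro identify this with a martingale property. They then turn one such sequence into $n$ *synthetic probability integral transform (PIT) values*, which are independent and uniform under auto-calibration.

Under the null hypothesis, therefore, one event forecast $n$ times looks like a sample of size $n$. We ask whether it is worth a sample of size $n$ when the null hypothesis is false. A genuine sample lets us reject a false hypothesis at a level that is exponentially small in $n$. What level can be reached here, if we may use any test at all?

There are several earlier ways of examining evolving forecasts. In [3], Augenblick and Rabin compare the movement of beliefs with the reduction in their uncertainty. In [9], Foster and Stine give diagnostics based on threshold probabilities. In [18], Vovk tests an evolving probability measure by betting against it, and our tests are of this kind. We are not aware of an earlier determination of the optimal rates for a single sequence.

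Optimal rates are known in neighbouring problems. In [2], Algoet and Cover find the best growth rate of capital in a stationary market, and in [17], Ram and Ramdas study growth rates and error exponents for composite hypotheses about independent samples. In [14], Larsson, Ramdas and Ruf describe the bets available against a hypothesis that bounds a moment generating function. Our problem is not stationary, since the forecast horizon shrinks at every step, and our null hypothesis says nothing about moments. Nevertheless, a bound on the moment generating function turns out to be exactly the part of auto-calibration that can be refuted at an exponential rate.

In this paper, we consider a forecaster who believes that $Y$ is a sum of $n$ independent pieces of news with law $P$. Both Gaussian examples of [19] have this form. We find the exact exponential rate for stationary ergodic news, with no assumption on the tails of $P$. When $P$ is log-concave and the news is independent with law $Q$, the best level behaves as follows, where $M$ denotes a moment generating function.

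| True law of the news | Best significance level |
|---|---|
| $M_Q(\theta)>M_P(\theta)$ for some $\theta$ | exponentially small |
| $M_Q\le M_P$ and $\sigma_Q<\sigma_P$ | of order $n^{-(1-\sigma_Q^2/\sigma_P^2)/2}$ |
| $M_Q\le M_P$ and $\sigma_Q=\sigma_P$ | bounded away from $0$ |

Section 2 sets up the problem and gives one tool for each direction of the bounds. We find the exponential rate in section 3 and the polynomial rate in section 4. In section 5, we compare these with what synthetic PIT values can achieve. Section 6 contains examples, and section 7 a discussion.

We write $\nu(f)=\int f\,d\nu$ and $M_\nu(\theta)=\int e^{\theta a}\,\nu(da)$. The measure with density $f$ with respect to $\nu$ is $f\nu$, the $k$-fold convolution of $P$ is $P^{*k}$, with $P^{*0}=\delta_0$, and $D(\cdot\|\cdot)$ is relative entropy.

## 2. Tests of a fixed-event forecast sequence

In this section we define the quantity to be studied and show how to bound it from each side.

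Let $Y$ be real-valued, put $\mu_{n+1}=\delta_Y$, and let $F_i$ be the distribution function of $\mu_i$. By Proposition 2.4 of [19], auto-calibration is equivalent to
$$
\mathbb E[\mu_{i+1}(H)\mid\mu_1,\ldots,\mu_i]=\mu_i(H)\qquad\text{for all } i\le n \text{ and all Borel } H. \tag{1}
$$

**Definition 2.1.** A *test* is a measurable function $T$ of $(\mu_1,\ldots,\mu_{n+1})$ with values in $[0,1]$. Its *size* is the supremum of $\mathbb E[T]$ over all auto-calibrated sequences of length $n$.

The value of $T$ is the probability of rejection, so randomised tests are included.

From now on, $P$ is a probability measure with a density $p$ that is continuous and positive on an open interval $I$, possibly unbounded, and zero elsewhere.

**Definition 2.2.** Let $A_1,A_2,\ldots$ be real random variables, called the *news*, and let $S_i=A_1+\cdots+A_i$. The *random-walk forecast sequence* of length $n$ is
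$$
\mu_i=\delta_{S_{i-1}}*P^{*(n+1-i)},\qquad Y=S_n .
$$
The *power* of a test is its expectation for this sequence. For $\beta\in(0,1)$, we let $\alpha_n(\beta)$ be the infimum of the sizes of tests with power at least $\beta$.

If the news is i.i.d. with law $P$ then this sequence is auto-calibrated. A sequence of tests is *consistent* if its size tends to $0$ and its power tends to $1$. Whenever $i$ and $k$ appear together, $k=n+1-i$ is the horizon of $\mu_i$.

Upper bounds on $\alpha_n(\beta)$ will come from betting. A *bet* at step $i$ is a non-negative measurable function of $(\mu_1,\ldots,\mu_{i+1})$ whose conditional expectation given $\mu_1,\ldots,\mu_i$ is at most $1$ for every auto-calibrated sequence. We need two kinds. The first is
$$
B_i(\theta)=M_{\mu_{i+1}}(\theta)/M_{\mu_i}(\theta),
$$
which we take to be $1$ if the denominator is infinite.

The second uses the *revision* $R_i=R(F_i,F_{i+1})$ of [19]. Here $R_i(t)$ is the probability that $(1-V)F_i(X-)+VF_i(X)\le t$, when $X\sim\mu_{i+1}$ and $V$ is an independent standard uniform variable. We put
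$$
B_i^\circ=2\sqrt k\left[R_i\Big(\frac12+\frac1{4\sqrt k}\Big)-R_i\Big(\frac12-\frac1{4\sqrt k}\Big)\right],
$$
which is the slope of the revision near the median.

**Lemma 2.3.** *Both $B_i(\theta)$ and $B_i^\circ$ are bets. If $(W_j)_{0\le j\le n}$ is the sequence of partial products of a sequence of bets, or a countable convex combination of such sequences, then the test $\mathbb 1(\max_jW_j\ge1/\alpha)$ has size at most $\alpha$.*

*Proof.* For $B_i(\theta)$, use (1) and monotone convergence. For $B_i^\circ$, use Proposition 5.3 of [19], which gives $\mathbb E[R_i(t)\mid\mu_1,\ldots,\mu_i]=t$ under auto-calibration. Finally, under auto-calibration $(W_j)$ is a non-negative supermartingale starting from $1$, so Ville's maximal inequality applies. ∎

Lower bounds will come from calibrated forecasters who imitate ours. The next lemma builds them by adding one extra outcome at each step to restore the martingale property. For a single update, this device goes back at least to Diaconis and Zabell [8]. We write $T[a]$ for the value of $T$ on the random-walk forecast sequence with news $a=(a_1,\ldots,a_n)$.

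**Lemma 2.4.** *For $i\le n$, let $K_i=K_i(a_1,\ldots,a_{i-1};\cdot)$ be a sub-probability kernel on $\mathbb R$ such that, as measures,*
$$
K_i*P^{*(k-1)}\le P^{*k}. \tag{2}
$$
*Then every test $T$ has size at least $\int T[a]\,K_1(da_1)\cdots K_n(da_n)$.*

*Proof.* Let $N_i=P^{*k}-K_i*P^{*(k-1)}$. This is a non-negative measure, and the masses of $K_i$ and $N_i$ add up to $1$.

Start from $\nu_1=P^{*n}$. Suppose that we have drawn $a_1,\ldots,a_{i-1}$, with sum $s$, and that $\nu_i=\delta_s*P^{*k}$. Make one of the following two moves, with the joint law of the move and the drawn value given by $K_i$ and $N_i$:

- draw $a_i$ from $K_i$ and set $\nu_{i+1}=\delta_{s+a_i}*P^{*(k-1)}$;
- draw $x$ from $N_i$, set $\nu_{i+1}=\cdots=\nu_{n+1}=\delta_{s+x}$, and stop.

Given the earlier draws, the expectation of $\nu_{i+1}$ is $\delta_s*(K_i*P^{*(k-1)}+N_i)=\nu_i$. Hence $(\nu_i)$ satisfies (1). Since $\nu_{n+1}$ is always a point mass, we have an auto-calibrated sequence for the observation at which that mass sits. The stated integral is the part of the expectation of $T$ that comes from never stopping. ∎

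**Remark.** On stopping, we could instead issue the normalisation of $\delta_s*N_i$ as every remaining forecast and then draw $Y$ from it. Our lower bounds therefore remain true if the null hypothesis allows only forecasts with densities.

## 3. Exponential rates

In this section we find the limit of $-n^{-1}\log\alpha_n(\beta)$.

Let $\Theta=\{\theta:M_P(\theta)<\infty\}$, which is an interval containing $0$ and may equal $\{0\}$. For $\theta\in\Theta$, put
$$
e_\theta(a)=e^{\theta a}/M_P(\theta),\qquad P_\theta=e_\theta P .
$$
Let $\mathcal E$ be the convex hull of the functions $e_\theta$.

**Definition 3.1.** For a probability measure $Q$ with $D(Q\|P)<\infty$, let
$$
J(Q)=\sup_{e\in\mathcal E}Q(\log e)=D(Q\|P)-\inf_{e\in\mathcal E}D(Q\|eP).
$$

Thus $J(Q)\in[0,D(Q\|P)]$ is the part of the relative entropy that can be removed by mixing exponential tilts of $P$.

Our test mixes betting rules with finite memory, as in Algoet [1]. A *portfolio* is a finitely supported probability vector $\pi$ on $\mathbb Q$ with rational entries and $\pi(0)>0$. It defines the bet $B_i(\pi)=\sum_\theta\pi(\theta)B_i(\theta)$. Write $\mathbf B_i=(B_i(\theta))_{\theta\in\mathbb Q}$. For each $m\ge0$, fix a countable algebra generating the Borel sets of $([0,\infty]^{\mathbb Q})^m$. A *rule of memory $m$* is a map from this space to a finite set of portfolios, with level sets in that algebra. List all the rules as $\tau_1,\tau_2,\ldots$, with memories $m_1,m_2,\ldots$, and put
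$$
W_j=\sum_{r\ge1}2^{-r}\prod_{i=m_r+1}^{j}B_i\big(\tau_r(\mathbf B_{i-m_r},\ldots,\mathbf B_{i-1})\big). \tag{3}
$$
This is defined for every forecast sequence, does not involve $P$, and is covered by Lemma 2.3.

**Theorem 3.2.** *Let the news be stationary and ergodic, and let $Q^{(m)}=\mathcal L(A_{m+1}\mid A_1,\ldots,A_m)$. Suppose that*
$$
h=\sup_m\mathbb E[D(Q^{(m)}\|P)]<\infty .
$$
*Then $\mathbb E[J(Q^{(m)})]$ converges to its supremum $J_\infty$, and:*

*(i) for every $\beta\in(0,1)$,*
$$
\lim_{n\to\infty}-\frac1n\log\alpha_n(\beta)=J_\infty;
$$

*(ii) the statistic (3) attains this rate, since $\liminf_n n^{-1}\log W_n\ge J_\infty$ almost surely;*

*(iii) $J_\infty=0$ if and only if, for every $m$, almost surely $M_{Q^{(m)}}\le M_P$ on $\mathbb R$.*

**Remark.** Against the single null hypothesis that the news is i.i.d. with law $P$, the exponent would be $h$. So $h-J_\infty$ is the cost of having to rule out every calibrated forecaster. If $P$ has no exponential moments, as for a Student distribution, then $J_\infty=0$ for all news covered by the theorem, even when the forecasts are biased.

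The proof needs two lemmas. Let $\mathcal E_0$ be the countable set of functions $\sum_\theta\pi(\theta)e_\theta$, where $\pi$ is a portfolio supported in $\Theta$. Let $\mathcal G$ be the set of functions $g=\eta+g_0$ on $I$ such that $\eta>0$ is a constant, $g_0\ge0$ is continuous with compact support in $I$, and
$$
\sup_{\theta\in\Theta}P_\theta(g)<1 .
$$
Fix a countable subset $\mathcal G_0$ that is dense in $\mathcal G$ in the uniform norm.

**Lemma 3.3.** *If $D(Q\|P)<\infty$ then*
$$
\sup_{e\in\mathcal E_0}Q(\log e)=J(Q),\qquad\sup_{g\in\mathcal G_0}Q(\log g)\ge D(Q\|P)-J(Q).
$$

This follows by approximation from Li's theorem on reverse information projections; the details are in the Appendix. In particular, $J(Q^{(m)})$ is measurable.

The next lemma is the main step. It says that, at long horizons, condition (2) need only be checked against exponential tilts. It is a form of the Gibbs conditioning principle (see [6]) that is uniform over all values of the sum and needs no tail assumptions. The identification of the limit adapts the connection between de Finetti's theorem and Cauchy's equation developed by Diaconis and Freedman in [7].

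**Lemma 3.4.** *If $g\in\mathcal G$ then $(gP)*P^{*(k-1)}\le P^{*k}$ for all sufficiently large $k$.*

*Proof.* Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $P$. If the claim fails, then for infinitely many $k$ there is a Borel set $H_k$ with $P^{*k}(H_k)>0$ and
$$
\mathbb E[g(\xi_1)\mid\xi_1+\cdots+\xi_k\in H_k]>1. \tag{4}
$$
Let $\hat I=I\cup\{\partial\}$ be the one-point compactification of $I$. Let $\nu_k$ be the law of $(\xi_1,\ldots,\xi_k,\partial,\partial,\ldots)$ under the conditioning in (4). A subsequence converges weakly on the compact space $\hat I^{\mathbb N}$, and its limit $\nu$ is exchangeable. By de Finetti's theorem, $\nu=\mathbb E[\zeta^{\otimes\mathbb N}]$ for a random probability measure $\zeta$ on $\hat I$. Let $\lambda=p^{-1}\zeta|_I$, which is a random Radon measure on $I$.

Take $\varphi,\chi\in C_c^\infty(I)$ and put
$$
\Delta(a,b)=\frac{\varphi'(a)\chi(b)-\varphi(a)\chi'(b)}{p(a)p(b)} .
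$$
This extends by zero to a continuous function on $\hat I^2$. For every $s$,
$$
\int\big(\varphi'(a)\chi(s-a)-\varphi(a)\chi'(s-a)\big)\,da=\int\frac{d}{da}\big[\varphi(a)\chi(s-a)\big]\,da=0,
$$
so $\mathbb E[\Delta(\xi_1,\xi_2)\mid\xi_1+\xi_2,\xi_3,\ldots,\xi_k]=0$. Therefore $\Delta(x_1,x_2)\Delta(x_3,x_4)$ has integral zero under $\nu_k$ for $k\ge4$, and hence under $\nu$. This says that
$$
\mathbb E\Big[\big(\lambda(\varphi')\lambda(\chi)-\lambda(\varphi)\lambda(\chi')\big)^2\Big]=0 .
$$
Using a countable dense family of test functions, we find that almost surely $\lambda(\varphi')\lambda(\chi)=\lambda(\varphi)\lambda(\chi')$ for all $\varphi$ and $\chi$.

If $\lambda\ne0$, choose $\chi$ with $\lambda(\chi)\ne0$ and put $\theta=-\lambda(\chi')/\lambda(\chi)$. Then $\lambda'=\theta\lambda$ in the sense of distributions, so $\lambda$ has a density proportional to $e^{\theta a}$ on $I$. Since $p\lambda$ is a finite measure, $\theta\in\Theta$ and $\zeta|_I=\zeta(I)P_\theta$.

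Write $g=\eta+g_0$ and put $g_0(\partial)=0$, so that $g$ is continuous on $\hat I$. Whether or not $\lambda=0$, we have $\zeta(g_0)\le\sup_\theta P_\theta(g_0)$. Along the subsequence, the left side of (4) therefore converges to
$$
\eta+\mathbb E[\zeta(g_0)]\le\sup_\theta P_\theta(g)<1,
$$
which is a contradiction. ∎

*Proof of Theorem 3.2.* Write $J_m=\mathbb E[J(Q^{(m)})]$ and $h_m=\mathbb E[D(Q^{(m)}\|P)]$. By stationarity and the convexity of relative entropy, $h_m$ increases to $h$. Fix $m$ and $\varepsilon>0$.

*Proof of (ii):* For the random-walk forecast sequence, $B_i(\theta)=e_\theta(A_i)$ if $\theta\in\Theta$, and $B_i(\theta)=1$ otherwise. If $\Theta=\{0\}$ then $W_n=1$ and $J_m=0$, so suppose not. Then $A_i$ can be recovered from $\mathbf B_i$.

By Lemma 3.3 and monotone convergence, there is a finite subset of $\mathcal E_0$ over which the maximum of $Q^{(m)}(\log e)$ has expectation greater than $J_m-\varepsilon$. Choosing the first maximiser gives a Borel map $\tau$ into a finite set of portfolios with
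$$
\mathbb E\big[\log B_{m+1}(\tau(\mathbf B_1,\ldots,\mathbf B_m))\big]>J_m-\varepsilon .
$$
Each $\log B_{m+1}(\pi)$ is integrable, because it is at least $\log\pi(0)$ and has mean at most $h_0$. We can therefore approximate the level sets of $\tau$ by sets in the countable algebra and keep the strict inequality. So we may take $\tau$ to be one of the rules in (3). The ergodic theorem, applied to that term, gives $\liminf_n n^{-1}\log W_n\ge J_m-\varepsilon$ almost surely. This proves (ii), with $J_\infty=\sup_mJ_m$.

*Proof of (i):* By (ii) and Lemma 2.3,
$$
\liminf_{n\to\infty}-\frac1n\log\alpha_n(\beta)\ge J_\infty. \tag{5}
$$

For the other direction, apply the same selection argument to the second part of Lemma 3.3. It gives a Borel map $(a_1,\ldots,a_m)\mapsto g(a_1,\ldots,a_m;\cdot)$ into a finite subset of $\mathcal G_0$ with
$$
\mathbb E[\log g(A_1,\ldots,A_m;A_{m+1})]>h_m-J_m-\varepsilon .
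$$
Choose $k_1$ so that the conclusion of Lemma 3.4 holds for each of these finitely many functions whenever $k\ge k_1$. Put
$$
K_i=g(a_{i-m},\ldots,a_{i-1};\cdot)\,P\qquad\text{if } i>m\text{ and }k\ge k_1,
$$
and $K_i=P$ otherwise. These kernels satisfy (2). Let $G_n$ be the density of their product with respect to $P^{\otimes n}$. Let $L_n$ be the density of $A=(A_1,\ldots,A_n)$ with respect to $P^{\otimes n}$, which exists because $h<\infty$. By Lemma 2.4, a test $T$ has size at least
$$
\int T[a]\,G_n(a)\,P^{\otimes n}(da)\ge\mathbb E\left[T[A]\,\frac{G_n(A)}{L_n(A)}\right].
$$

Barron's form of the Shannon–McMillan–Breiman theorem (Theorem 1 of [4]) states that $n^{-1}\log L_n(A)\to h$ almost surely, for a stationary ergodic process with relative entropy rate $h$ with respect to an i.i.d. reference law. The ergodic theorem applies to $n^{-1}\log G_n(A)$. So, with probability tending to $1$,
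$$
G_n(A)/L_n(A)\ge e^{-n(J_m+h-h_m+\varepsilon)} .
$$
Every test with power at least $\beta$ then has size at least $(\beta-o(1))\,e^{-n(J_m+h-h_m+\varepsilon)}$. Letting $\varepsilon\to0$ gives
$$
\limsup_{n\to\infty}-\frac1n\log\alpha_n(\beta)\le J_m+h-h_m. \tag{6}
$$
Since $h_m\to h$, inequalities (5) and (6) show both that $J_m\to J_\infty$ and that (i) holds.

*Proof of (iii):* It is enough to show that $J(Q)=0$ if and only if $Q(e_\theta)\le1$ for all $\theta\in\Theta$. If these inequalities hold then $Q(\log e)\le\log Q(e)\le0$ for $e\in\mathcal E$. If instead $Q(e_\theta)>1$, monotone convergence gives
$$
t^{-1}Q\big(\log(1-t+te_\theta)\big)\to Q(e_\theta)-1>0\qquad\text{as }t\downarrow0,
$$
so $J(Q)>0$. ∎

## 4. Polynomial rates

In this section we find how much evidence remains when the exponent is zero, for log-concave $p$ and independent news. We write $\sigma_P^2$ and $\sigma_Q^2$ for variances, and $W_j^\circ=B_1^\circ\cdots B_j^\circ$.

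**Theorem 4.1.** *Let $p$ be log-concave, and let the news be i.i.d. with law $Q\ll P$, where $M_Q\le M_P$ on $\mathbb R$. Put*
$$
\gamma=\frac12\left(1-\frac{\sigma_Q^2}{\sigma_P^2}\right).
$$
*Then $0\le\gamma<\frac12$, and for every $\beta\in(0,1)$ there are constants $c,C>0$ such that*
$$
c\,n^{-\gamma}\le\alpha_n(\beta)\le C\,n^{-\gamma}\qquad\text{for all }n .
$$
*The upper bound is attained by rejecting when $\max_jW_j^\circ$ is large.*

We first need a quantitative replacement for Lemma 3.4. For log-concave $p$, the interval $\Theta$ is open. By Theorem 3.6 of [5], the mean $b(\theta)$ of $P_\theta$ is then an increasing homeomorphism from $\Theta$ onto $I$. Let $\sigma(\theta)$ and $\kappa(\theta)$ be the standard deviation and skewness of $P_\theta$, and put
$$
z=\frac{a-b(\theta)}{\sigma(\theta)},\qquad u_\theta(a)=\frac{1-z^2+\kappa(\theta)z}{2}.
$$
Let $p_k$ be the density of $P^{*k}$. For $k\ge2$ it is continuous, and it is positive exactly at the points $kb(\theta)$ with $\theta\in\Theta$.

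**Lemma 4.2.** *There are absolute constants $C_0$ and $k_0$ such that, for log-concave $p$ and all $k\ge k_0$, $\theta\in\Theta$ and $a\in\mathbb R$,*
$$
\frac{p_{k-1}(kb(\theta)-a)}{p_k(kb(\theta))}=e_\theta(a)\,r_{k,\theta}(a),
$$
*where*
$$
0\le r_{k,\theta}(a)\le1+\frac{C_0}k,\qquad\left|r_{k,\theta}(a)-1-\frac{u_\theta(a)}k\right|\le\frac{C_0(1+|z|^3)}{k^{3/2}} .
$$

The uniformity of saddlepoint expansions for log-concave densities is well known (see Jensen [10]). The Appendix contains a proof of the form stated here.

We shall perturb $Q$ by a relative amount of order $1/k$ so that (2) holds at every point. The next lemma provides the perturbation. When $M_Q(\theta)<\infty$, we write $Q_\theta(da)=e^{\theta a}Q(da)/M_Q(\theta)$.

**Lemma 4.3.** *Let $Q$ be an atomless probability measure with mean $0$ and with $M_Q$ finite on $[-2\delta,2\delta]$, where $\delta>0$. Let $U$ be twice continuously differentiable on $[-\delta,\delta]$. Then there is a bounded measurable function $v$ such that $Q(v)=0$ and:*

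*(i) $Q_\theta(v)\le U(0)-U(\theta)$ whenever $|\theta|\le\delta$;*

*(ii) $Q_\theta(v)\le-C_0$ whenever $|\theta|>\delta$ and $M_Q(\theta)<\infty$.*

*Proof.* Let $q$ be the quantile function of $Q$. The continuous function $t\mapsto\int_t^{t+1/2}q$ is negative at $0$ and positive at $\frac12$, so it vanishes at some $t\in(0,\frac12)$. Put $H=[q(t),q(t+\frac12)]$. Then $Q(H)=\frac12$, and $Q$ has mass on both sides of $H$. The laws $Q^{\rm in}=Q(\cdot\mid H)$ and $Q^{\rm out}=Q(\cdot\mid H^c)$ both have mean $0$.

A strictly convex function $f$ lies below its chord over $H$ in the interior of $H$, and above the extended chord outside $H$. Hence $Q^{\rm in}(f)<Q^{\rm out}(f)$. Apply this to $e^{\theta a}$ and to $a^2$. The ratio $\varrho=M_{Q^{\rm in}}/M_{Q^{\rm out}}$ then satisfies $\varrho(\theta)<1$ for $\theta\ne0$, and $\varrho(\theta)=1-c_1\theta^2+O(|\theta|^3)$ near $0$, with $c_1>0$. It is also upper semicontinuous, and it tends to $0$ as $|\theta|\to\infty$ because $Q^{\rm out}$ has mass on both sides of $H$.

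Let $v_1=1$ on $H$ and $v_1=-1$ elsewhere. Then $Q(v_1)=0$, and there is $c_2>0$ such that
$$
Q_\theta(v_1)=\frac{\varrho(\theta)-1}{\varrho(\theta)+1}\le-c_2\min(\theta^2,\delta^2)\qquad\text{whenever }M_Q(\theta)<\infty .
$$

Next let $v_2=\operatorname{sign}-Q(\operatorname{sign})$. The derivative of $Q_\theta(v_2)$ at $0$ is $\int|a|\,Q(da)>0$. So we can choose $x\in\mathbb R$ such that $xQ_\theta(v_2)+U(\theta)-U(0)=O(\theta^2)$ on $[-\delta,\delta]$. Also $|xQ_\theta(v_2)|\le2|x|$ for all $\theta$. It now suffices to take $v=Lv_1+xv_2$ with $L$ large. ∎

We record some notation for use here and in section 5. An increasing affine transformation of the observation and the forecasts preserves auto-calibration and revisions, so we may assume that $P$ has mean $0$ and variance $1$. Suppose that $Q\ll P$ has mean $0$, and that $M_P$ and $M_Q$ are finite on $[-2\delta,2\delta]$. Put
$$
\Psi(\theta)=M_Q(\theta)/M_P(\theta),\qquad U(\theta)=Q_\theta(u_\theta).
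$$
On $[-\delta,\delta]$ both functions are smooth, $\Psi(\theta)=1+O(\theta^2)$, and $Q_\theta(|z|^3)$ is bounded. Moreover $U(0)=\frac12(1-\sigma_Q^2)$. For bounded $w\ge0$, the measure $(wQ)*P^{*(k-1)}$ is absolutely continuous with respect to $P^{*k}$. By Lemma 4.2, for $k\ge k_0$ and every $\theta\in\Theta$ with $M_Q(\theta)<\infty$,
$$
\frac{d\big[(wQ)*P^{*(k-1)}\big]}{dP^{*k}}\big(kb(\theta)\big)=\Psi(\theta)\,Q_\theta(w\,r_{k,\theta}). \tag{7}
$$

*Proof of Theorem 4.1.* Standardise $P$ as above. Comparing the Taylor expansions of $M_Q\le M_P$ at $0$ shows that $Q$ has mean $0$ and $\sigma_Q\le1$. Thus $U(0)=\gamma\in[0,\frac12)$, and $\Psi\le1$ on $\Theta$.

*Lower bound:* Take $v$ from Lemma 4.3 and put
$$
w_k=1+\frac{v-\gamma}k-k^{-4/3},
$$
which is at least $\frac12$ for large $k$. Uniformly for $|\theta|\le\delta$, Lemma 4.2 gives
$$
Q_\theta(w_kr_{k,\theta})=1+\frac{Q_\theta(v)+U(\theta)-\gamma}{k}-k^{-4/3}+O(k^{-3/2}).
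$$
By Lemma 4.3(i), this is at most $1$ for large $k$. For the other $\theta\in\Theta$, Lemmas 4.2 and 4.3(ii) give
$$
Q_\theta(w_kr_{k,\theta})\le\Big(1+\frac{C_0}k\Big)Q_\theta(w_k)\le\Big(1+\frac{C_0}k\Big)\Big(1-\frac{C_0}k\Big)\le1 .
$$
By (7), there is therefore $k_1$ such that $K_i=w_kQ$ satisfies (2) whenever $k\ge k_1$. For $k<k_1$, take $K_i=P$.

Write $\ell=dQ/dP$. By Lemma 2.4, a test $T$ has size at least $\mathbb E[T[A]\,G_n]$, where
$$
G_n=\prod_{i:\,k\ge k_1}w_k(A_i)\prod_{i:\,k<k_1}\frac1{\ell(A_i)} .
$$
Since $v$ is bounded,
$$
\log G_n=-\gamma\log n+\sum_{i:\,k\ge k_1}\frac{v(A_i)}k-\sum_{i:\,k<k_1}\log\ell(A_i)+O(1).
$$
The first sum has mean $0$ and bounded variance. The second has fewer than $k_1$ terms, which are i.i.d. and almost surely finite. So there is $c'>0$ with $\mathbb P(G_n\ge c'n^{-\gamma})\ge1-\beta/2$ for all $n$. A test with power at least $\beta$ then has size at least $\frac12\beta c'n^{-\gamma}$.

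*Upper bound:* Let $H_k$ be the interval between the quantiles of $P^{*k}$ at levels $\frac12\pm\frac1{4\sqrt k}$. For $k\ge2$,
$$
B_i^\circ=\frac{\int_{H_k}p_{k-1}(y-A_i)\,dy}{\int_{H_k}p_k(y)\,dy}.
$$
By the Berry–Esseen theorem, the intervals $H_k$ are uniformly bounded. Their points therefore have the form $kb(\theta)$ with $\theta=O(1/k)$. So, for large $k$, the bet $B_i^\circ$ is an average of the variables $e_\theta(A_i)r_{k,\theta}(A_i)$ over such $\theta$, with non-random weights. Uniformly over these $\theta$, Lemma 4.2 gives
$$
Q(e_\theta r_{k,\theta})=\Psi(\theta)\Big(1+\frac{U(\theta)}k+O(k^{-3/2})\Big)=1+\frac\gamma k+O(k^{-3/2}).
$$
Both $e_\theta-1$ and $e_\theta(r_{k,\theta}-1)$ have norm $O(1/k)$ in $L^2(Q)$. Hence the independent variables $d_i=B_i^\circ-1$ satisfy
$$
\mathbb E[d_i]=\frac\gamma k+O(k^{-3/2}),\qquad\mathbb E[d_i^2]=O(k^{-2}).
$$

By Markov's inequality, we can choose $k_2$, independently of $n$, so that with probability at least $(1+\beta)/2$ we have $|d_i|\le\frac12$ for all $i$ with $k\ge k_2$. For $n\ge k_2$, on this event,
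$$
\log W^\circ_{n+1-k_2}\ge\sum_{i:\,k\ge k_2}(d_i-d_i^2).
$$
The right side differs from $\gamma\log n$ by a variable that is bounded in $L^1$, uniformly in $n$. So there is $c''>0$ with $\mathbb P(\max_jW_j^\circ\ge c''n^\gamma)\ge\beta$. Since $W_0^\circ=1$, we can reduce $c''$ to cover $n<k_2$ as well. Lemma 2.3 completes the proof. ∎

Together, the two theorems give the classification described in the introduction.

**Corollary 4.4.** *Let $p$ be log-concave, let the news be i.i.d. with law $Q$, where $D(Q\|P)<\infty$, and let $\beta\in(0,1)$. Then exactly one of the following holds:*

*(i) $M_Q(\theta)>M_P(\theta)$ for some $\theta$, and $\alpha_n(\beta)=e^{-nJ(Q)+o(n)}$ with $J(Q)>0$;*

*(ii) $M_Q\le M_P$ and $\sigma_Q<\sigma_P$, and $\alpha_n(\beta)$ has exact order $n^{-\gamma}$ with $0<\gamma<\frac12$;*

*(iii) $M_Q\le M_P$ and $\sigma_Q=\sigma_P$, and every sequence of tests whose size tends to $0$ has power tending to $0$.*

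*The test of Lemma 2.3 based on $\frac12(W_j+W_j^\circ)$ attains the rates in (i) and (ii) for all such $P$ and $Q$.*

## 5. Synthetic PIT values

In this section we show that synthetic PIT values lose most of the available evidence.

For random-walk forecasts, the values defined in [19] are $Z_i=F_i(X_{i+1})$, where $X_2,\ldots,X_{n+1}$ are conditionally independent draws from $\mu_2,\ldots,\mu_{n+1}$. By Proposition 4.4 of [19], the size of a test based on synthetic PIT values is its rejection probability for an i.i.d. uniform sample. Let $\alpha_n^{\rm syn}(\beta)$ be the infimum of the sizes of such tests with power at least $\beta$.

**Proposition 5.1.** *Let the news be i.i.d. with law $Q\ll P$, and let $\beta\in(0,1)$.*

*(i) If $D(Q\|P)<\infty$ then $n^{-1}\log\alpha_n^{\rm syn}(\beta)\to0$.*

*(ii) If $p$ is log-concave, $Q$ has the same mean as $P$, and $M_Q$ is finite near $0$, then $\inf_n\alpha_n^{\rm syn}(\beta)>0$.*

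*Proof.* The variables $X_{i+1}-S_{i-1}$ are independent, with laws $\Pi_k=Q*P^{*(k-1)}$, and $Z_i$ is obtained from $X_{i+1}-S_{i-1}$ by applying the distribution function of $P^{*k}$. A test based on $Z_1,\ldots,Z_n$ is therefore a test of $\bigotimes_{k\le n}P^{*k}$ against $\bigotimes_{k\le n}\Pi_k$, with the same size and power.

*Proof of (i):* Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $P$, let $\ell=dQ/dP$, and let $\bar\ell_k$ be the average of $\ell(\xi_1),\ldots,\ell(\xi_k)$. By symmetry, $d\Pi_k/dP^{*k}$ is the conditional expectation of $\bar\ell_k$ given $\xi_1+\cdots+\xi_k$. Jensen's inequality then gives
$$
D(\Pi_k\|P^{*k})\le\mathbb E[\bar\ell_k\log\bar\ell_k].
$$
Now $\bar\ell_k\to1$ almost surely. Also $\bar\ell_k\log\bar\ell_k$ is uniformly integrable, since it lies between $-1$ and the average of the variables $\ell(\xi_j)\log\ell(\xi_j)$. Hence $D(\Pi_k\|P^{*k})\to0$. By the data processing inequality, a test with size $\alpha$ and power at least $\beta$ satisfies
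$$
\beta\log(1/\alpha)-\log2\le\sum_{k\le n}D(\Pi_k\|P^{*k})=o(n).
$$

*Proof of (ii):* Standardise $P$ and take $w=1$ in (7). At $y=kb(\theta)$ with $|\theta|\le\delta$,
$$
\frac{d\Pi_k}{dP^{*k}}(y)=1+O\Big(\theta^2+\frac1k\Big)=1+O\Big(\frac{y^2}{k^2}+\frac1k\Big).
$$
Both $P^{*k}$ and $\Pi_k$ have fourth moment $O(k^2)$. These values of $y$ therefore contribute $O(k^{-2})$ to the squared Hellinger distance between the two laws. All other values of $y$ satisfy $|y|\ge ck$ for a constant $c>0$, and so have probability $O(k^{-2})$ under both laws.

The squared Hellinger distances are thus summable, and $\Pi_k\ll P^{*k}$ for every $k$. Under these two conditions, Kakutani's theorem [11] gives $\bigotimes_{k\ge1}\Pi_k\ll\bigotimes_{k\ge1}P^{*k}$. If $L$ is the density, then for every $n$ and $t$, a test of size $\alpha$ has power at most
$$
t\alpha+\Big(\bigotimes_{k\ge1}\Pi_k\Big)(L>t).
$$
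Choosing $t$ so that the last term is at most $\beta/2$ gives $\alpha_n^{\rm syn}(\beta)\ge\beta/(2t)$. ∎

## 6. Examples

The following examples cover the three regimes, and include the two Gaussian forecasters of [19].

**Example 6.1.** Let $P=N(0,1)$ and $Q=N(b,\rho)$, so that $P_\theta=N(\theta,1)$.

If $\rho\ge1$ then $Q$ is a mixture of the $P_\theta$, so $dQ/dP$ is a pointwise limit of functions in $\mathcal E$. The Fatou argument in the proof of Lemma 3.3 then gives $J(Q)=D(Q\|P)$.

If $\rho\le1$ then $Q(e_\theta/e_b)=e^{-(1-\rho)(\theta-b)^2/2}\le1$ for all $\theta$. By Jensen's inequality, $J(Q)=Q(\log e_b)$.

Therefore
$$
J(Q)=\frac{b^2}2+\frac{\rho-1-\log\rho}{2}\,\mathbb 1(\rho>1).
$$

Take $b=0$. A forecaster who understates the variance of the news can be refuted at the full parametric exponential rate. One who overstates it can be refuted only at levels of order $n^{-(1-\rho)/2}$. By Proposition 5.1(ii), synthetic PIT values give a consistent test in neither case.

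**Example 6.2.** After scaling, Example 6.2 of [19] is the case $b=0$, $\rho=\frac14$. Here there are explicit bounds for every $n$.

Comparing normal densities shows that $K_i=(1-\frac3{4k})^{1/2}Q$ satisfies (2). By Lemma 2.4, every test of size $\alpha$ has power at most
$$
\alpha\prod_{k=1}^n\Big(1-\frac3{4k}\Big)^{-1/2}=\alpha\left(\frac{\Gamma(\frac14)\,n!}{\Gamma(n+\frac14)}\right)^{1/2}\le1.905\,\alpha\,\big(n+\tfrac14\big)^{3/8}.
$$
The exponent $\frac38$ is sharp, by Theorem 4.1. Although every forecast is twice as wide as it should be, any test at the 5% level needs more than $290$ forecasts to reach power $0.8$.

For synthetic PIT values, the likelihood ratio in the proof of Proposition 5.1 has second moment, under the null hypothesis, at most
$$
\prod_{k\ge1}\Big(1-\frac9{16k^2}\Big)^{-1/2}=\left(\frac{3\pi/4}{\sin(3\pi/4)}\right)^{1/2}<1.83 .
$$
By the Cauchy–Schwarz inequality, the power is at most $\alpha+\sqrt{0.83\,\alpha(1-\alpha)}$. At the 5% level this is below $\frac14$, however large $n$ is.

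**Example 6.3.** Example 6.1 of [19] describes a forecaster who smooths their revisions. It is a random-walk forecast sequence with $P=N(0,1)$ and
$$
A_0=0,\qquad A_i=\tfrac12(A_{i-1}+\xi_i)\quad(1\le i<n),\qquad A_n=A_{n-1}+\xi_n,
$$
where the $\xi_i$ are i.i.d. $N(0,1)$.

Consider first the stationary version of this autoregression, which has variance $\frac13$. For $m\ge1$ we have $Q^{(m)}=N(A_m/2,\frac14)$. Theorem 3.2 and our Example 6.1 give
$$
J_\infty=\mathbb E[A_m^2]/8=\tfrac1{24},\qquad\text{whereas}\qquad h=\log2-\tfrac13\approx0.36 .
$$
So tests of size $e^{-nc}$ can have power tending to $1$ if $c<\frac1{24}$, and must have power tending to $0$ if $c>\frac1{24}$.

The actual news differs from the stationary version only in its first and last transition laws. The log-likelihood ratio between the two is bounded in probability under both, so they are mutually contiguous. The exact exponent for the smoothing forecaster is therefore also $\frac1{24}$.

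**Example 6.4.** Let $P$ be the Laplace law with mean $0$ and variance $1$, and let $Q=N(0,1)$. Then $M_Q(\theta)=e^{\theta^2/2}\le(1-\theta^2/2)^{-1}=M_P(\theta)$ on $\Theta$, so we are in case (iii) of Corollary 4.4. We can read all $n$ pieces of news from the sequence and estimate $Q$ consistently, yet there is no consistent test of calibration. If $P$ and $Q$ are interchanged then we are in case (i), and the forecaster can be refuted at an exponential rate.

## 7. Discussion

We have found the best rates at which a single random-walk forecast sequence can be shown to be miscalibrated. Two kinds of bet suffice. Ratios of successive moment generating functions capture the whole exponential rate. In the setting of Theorem 4.1, the slopes of the revisions near the median capture what is left. The second kind also gives a test that uses the revisions directly, without auxiliary random variables, a possibility raised at the end of section 5 of [19].

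The proof of Theorem 4.1 explains why an overcautious forecaster is hard to refute. They can claim that, with $k$ steps remaining, there was a chance of about $\gamma/k$ of a decisive announcement. This claim makes their forecasts calibrated, and the probability that no announcement ever arrives is of order $n^{-\gamma}$. Economists know this defence as the peso problem (see Krasker [12]). Theorem 4.1 shows that, up to a constant factor, it is the best defence available. To obtain stronger evidence, one needs more events or assumptions about how information arrives.

Our tests are valid for all forecast sequences on $\mathbb R$, but we have proved their optimality only for random-walk forecasts. We have not found the order of $\alpha_n(\beta)$ when $J_\infty=0$ and either the news is dependent or $p$ is not log-concave. The mixture (3) was also chosen for its generality, and in practice one would use a small set of portfolios.

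## Appendix: Additional proofs

*Proof of Lemma 3.3.* Let $e\in\mathcal E$, and let $\eta\in(0,1)$ be rational. The function $M_P$ is continuous on $\Theta$, and $\mathbb Q\cap\Theta$ is dense in $\Theta$. So $e$ is the pointwise limit of functions $e^{(j)}\in\mathcal E$ with rational weights and parameters. The functions $\eta+(1-\eta)e^{(j)}$ belong to $\mathcal E_0$ and are at least $\eta$. By Fatou's lemma,
$$
\liminf_jQ\big(\log(\eta+(1-\eta)e^{(j)})\big)\ge\log(1-\eta)+Q(\log e).
$$
Letting $\eta\to0$ proves the first claim.

For the second we use the following theorem of Li [15], in the form given as Theorem 1 of [13]. If $\mathcal C$ is a convex set of probability measures, dominated together with $Q$ by one $\sigma$-finite measure, and $d=\inf_{\nu\in\mathcal C}D(Q\|\nu)<\infty$, then there is a measurable $g^*\ge0$ with $Q(\log g^*)=d$ and $\nu(g^*)\le1$ for all $\nu\in\mathcal C$. We take $\mathcal C=\{eP:e\in\mathcal E\}$, so that $d=D(Q\|P)-J(Q)$.

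Let compact intervals $I_N$ increase to $I$, put $g_N=\min(g^*,N)\mathbb 1_{I_N}$, and fix $\eta\in(0,\frac12)$. Then
$$
\sup_\theta P_\theta\big(\eta+(1-2\eta)g_N\big)\le1-\eta,
$$
and monotone convergence gives
$$
\lim_NQ\big(\log(\eta+(1-2\eta)g_N)\big)\ge\log(1-2\eta)+d .
$$

For fixed $N$, approximate $g_N$ in $L^1(P)$ by continuous functions $\tilde g$ with values in $[0,N]$, all supported in one compact interval $[x_1,x_2]\subset I$. On that interval, for every $\theta\in\Theta$,
$$
e_\theta\le1/\min\{P((-\infty,x_1)),\,P((x_2,\infty))\}<\infty .
$$
So $P_\theta(\tilde g)\to P_\theta(g_N)$ uniformly in $\theta$, and eventually $\eta+(1-2\eta)\tilde g\in\mathcal G$. Since $Q\ll P$, bounded convergence applies to the $Q$-integrals of the logarithms. Letting $N\to\infty$ and then $\eta\to0$ gives $\sup_{\mathcal G}Q(\log g)\ge d$. Finally, $g\mapsto Q(\log g)$ is continuous on $\mathcal G$ in the uniform norm, so the supremum over $\mathcal G_0$ is the same. ∎

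*Proof of Lemma 4.2.* Let $f$ be the density of $P_\theta$ standardised to have mean $0$ and variance $1$. It is log-concave, with third moment $\kappa=\kappa(\theta)$. Let $f_k$ be its $k$-fold convolution and $\psi$ its characteristic function. The density of $P_\theta^{*k}$ is $e^{\theta y}p_k(y)/M_P(\theta)^k$, so the identity in the lemma holds with
$$
r_{k,\theta}(a)=f_{k-1}(-z)/f_k(0).
$$

All constants below are absolute. By Lemmas 5.5 and 5.7 of [16], we have $f\le1$ and $\int_{|x|>t}f\le e^{1-t}$. So the third and fourth absolute moments of $f$ are bounded. Since $f$ is unimodal, its total variation is at most $2$, and hence $|\psi(t)|\le2/|t|$.

For $0<|t|\le4$, choose $j\ge0$ with $4\le2^j|t|\le8$. Applying the inequality $1-|\psi(2t)|^2\le4(1-|\psi(t)|^2)$ a total of $j$ times gives $|\psi(t)|^2\le1-3t^2/256$. Consequently, for any fixed $t_0>0$, the region $|t|>t_0$ makes an exponentially small contribution to each integral below.

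For $|t|\le t_0$, with $t_0$ small, we have $\log\psi(t)=-t^2/2-\mathrm i\kappa t^3/6+O(t^4)$. Therefore
$$
\psi(t)^{k-1}=e^{-kt^2/2}\Big(1-\frac{\mathrm i\kappa kt^3}6\Big)+O\big((t^2+kt^4+k^2t^6)\,e^{-kt^2/4}\big),
$$
and the same expansion holds for $\psi(t)^k$. With $\omega_k=\sqrt{2\pi/k}$, integration gives
$$
\begin{aligned}
\int\psi^k\,dt&=\omega_k\big(1+O(k^{-1})\big), &\qquad \int\mathrm it\,\psi^{k-1}\,dt&=\omega_k\Big(\frac\kappa{2k}+O(k^{-3/2})\Big),\\
\int t^2\psi^{k-1}\,dt&=\omega_k\Big(\frac1k+O(k^{-2})\Big), &\qquad \int|t|^3|\psi|^{k-1}\,dt&=\omega_k\,O(k^{-3/2}).
\end{aligned}
$$
By Fourier inversion,
$$
\frac{f_{k-1}(-z)}{f_k(0)}-1=\frac{\int(e^{\mathrm itz}-\psi(t))\,\psi(t)^{k-1}\,dt}{\int\psi(t)^k\,dt}.
$$
For all $t$ and $z$,
$$
e^{\mathrm itz}-\psi(t)=\mathrm itz+\tfrac12(1-z^2)t^2+O\big((1+|z|^3)|t|^3\big).
$$
Substituting this proves the stated expansion of $r_{k,\theta}$.

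For the uniform upper bound, choose an absolute constant $z_0>0$ with $1-z_0^2+|\kappa|z_0\le-1$. For large $k$, the expansion shows that $f_{k-1}(-z)/f_k(0)$ exceeds $1$ at $z=0$ and is less than $1$ at $z=\pm z_0$. The density $f_{k-1}$ is log-concave, so its maximum lies in $[-z_0,z_0]$. On that interval the ratio is $1+O(1/k)$. ∎
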